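\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\lev}{\operatorname{lev}}

\begin{document}
\title{Exponential Lower Bounds for Damped Newton and Optimistic Policy Iteration Methods on Discounted Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
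\maketitle

\begin{abstract}
In this paper, we prove that two standard ways of globalizing Newton's method for discounted Markov decision processes (MDPs) need a number of iterations that is exponential in the number of states $n$ and at least a power of the horizon $h=1/(1-\gamma)$. The first class of methods starts from a constant vector, selects the greedy policy with ties broken by the smallest index, evaluates it to an arbitrary depth, and applies an arbitrary step size in $[0,1]$. It contains value iteration, policy iteration, modified and $\lambda$-policy iteration, and Newton's method with any backtracking line search. We construct a single family of MDPs, with $n=\Theta(\log h)$ states and $O(n)$-bit rewards and probabilities, on which every such method needs $2^{(n-7)/3}\ge h^{1/28}/5$ iterations to reach constant accuracy, even if all depths and step sizes are chosen with knowledge of the solution. The second class consists of inexact Newton methods that never increase the Bellman residual norm, with step sizes in $[0,1]$, arbitrary inverse models and optional sign corrections. Started from zero, these methods need $\Omega(\sqrt h)$ iterations on a two-action MDP with $O(\log h)$ states that undamped policy iteration solves in $O(\log h)$ iterations. This applies to the recent line-search quasi-Newton method of Zhou, Mo and Yu.
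\end{abstract}

\section{Introduction}
A discounted Markov decision process (MDP) is solved by finding the fixed point of its Bellman operator \citep{Puterman1994}. Value iteration (VI) applies this operator repeatedly and needs a number of iterations proportional to the horizon $h=1/(1-\gamma)$. Policy iteration (PI) evaluates each greedy policy exactly, and coincides with Newton's method for the Bellman residual \citep{PutermanBrumelle1979}. Many solvers lie between the two. Modified policy iteration (MPI) truncates the evaluation \citep{PutermanShin1978}, $\lambda$-policy iteration and optimistic policy iteration average over evaluation depths \citep{BertsekasIoffe1996,ThieryScherrer2010}, and inexact PI stops the evaluation by a residual test \citep{Gargiani2024}. Our starting point is the line-search quasi-Newton (LSQN) method of \citet{ZhouMoYu2026}, which combines such a test with a learned inverse model, a sign correction and an Armijo line search. It converges globally at a linear rate and locally at a superlinear rate.

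These guarantees do not say how long the global phase lasts when the horizon is large. PI terminates within $O(n|\A|h\log h)$ iterations on an MDP with $n$ states and action set $\A$ \citep{Ye2011,HansenMiltersenZwick2013,Scherrer2016}. Building on \citet{Friedmann2009}, \citet{Fearnley2010} showed that it can take exponentially many iterations in $n$. This was extended to discounted problems \citep{Hollanders2012} and to perturbed data \citep{ChristYannakakis2023}, and PI is not polynomial even for deterministic transitions \citep{ZhongYe2026}. Those results concern full steps with exact evaluation, and leave open whether a shorter step or a partial evaluation escapes the slow trajectory. For truncated evaluation, \citet{FeinbergHuangScherrer2014} ruled out strongly polynomial bounds by a three-state example, which PI solves quickly. The lower bounds of \citet{GoyalGrandClement2023} and \citet{LeeRyu2023} allow arbitrary step sizes, but they exclude policy evaluation and need at least as many states as iterations. On the other hand, the fixed point can be found with a number of Bellman evaluations polynomial in $n$ and $\log h$ \citep{ChenLiYannakakis2024}, and even in polynomial time \citep{Fearnley2026}. Two questions therefore arise: \textit{Can some rule for the evaluation depth and the step size make Newton's method polynomial in $n$ and $\log h$? And what does it cost to insist that the Bellman residual decreases?}

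In this paper, we answer the first question in the negative for step sizes in $[0,1]$. We consider all sequences that start from a constant vector and replace each iterate by an arbitrary average of its partial and exact evaluations under the greedy policy, where ties are broken by the smallest index. Theorem~\ref{thm:main} gives one family of MDPs, with $n$ states, $2n$ actions and $h=2^{\Theta(n)}$, on which all of these sequences are slow. For $2^{(n-7)/3}\ge h^{1/28}/5$ iterations, both the iterate and its greedy policy have an error of at least one third of $\norm{v^*}_\infty$. Nothing is assumed about how the averages are chosen. The bound thus holds for every merit function, every backtracking rule and every adaptive schedule of evaluation sweeps, including rules that know the solution. Since VI attains this accuracy in $O(h)$ iterations, such control can improve at most the exponent of the horizon, even with only $O(\log h)$ states.

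The proof cannot follow a trajectory, since there is a continuum of them. It uses instead a \emph{relay action}, which lets one state collect a fraction of the advantage available at another. A relay is greedy whenever work remains elsewhere, yet evaluating it yields no lasting gain. The absence of gain is a linear inequality preserved by each evaluation sweep, so it survives every choice of depth and step size. The remaining ingredients are known. Hiding a valuable action behind a self-loop, while less valuable actions distract the greedy rule, is the mechanism of \citet{Friedmann2009} and \citet{Fearnley2010}. Doubling the number of switches by repeated folding goes back to \citet{KleeMinty1972} and, for MDPs, to \citet{MelekopoglouCondon1994}.

For the second question, we allow any direction that passes a forcing test, whatever inverse model or inner solver produced it, together with any correction along a sign vector. Corollary~\ref{cor:lsqn} shows that if the method starts from zero, uses step sizes in $[0,1]$ and never increases the residual norm, then it needs more than $\sqrt h/425$ iterations on a two-action MDP with $O(\log h)$ states. Undamped PI solves the same MDP in $O(\log h)$ iterations. Hence LSQN can be exponentially slower than PI, for all of its parameter values and initial inverse models. That residual-based damping can force short Newton steps is a classical observation \citep{Deuflhard2004}. We quantify it for Bellman equations, using the oscillation of the iterated tent map as in \citet{Telgarsky2016}, and show that the exponent $1/2$ cannot be improved under the hypotheses of our general theorem.

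Section~\ref{sec:methods} fixes the notation and defines the two classes of methods. Sections~\ref{sec:optimistic} and~\ref{sec:residual} prove the respective lower bounds. Section~\ref{sec:conclusion} lists the cases that remain open. The appendix verifies the transition probabilities of the first construction.

\section{Two Classes of Newton-Type Methods}\label{sec:methods}
In this section, we recall the basic facts about MDPs and then define the two classes. The first is tied to monotonicity of the values, and the second to a bound on the residual. Vector inequalities are componentwise, $\one$ is the all-ones vector, and $x_+=\max\{x,0\}$.

\subsection{Bellman Residual and Advantages}
An MDP has $n$ states, a finite ordered action set $\A$, rewards $r_i^a$, stochastic rows $P_i^a$, and a discount factor $\gamma=1-1/h\in(0,1)$. The \emph{advantage} of action $a$ in state $i$, the Bellman operator and the Bellman residual are
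\[
 A_i^a(v)=r_i^a+\gamma P_i^av-v_i,\qquad
 (Tv)_i=v_i+\max_{a\in\A}A_i^a(v),\qquad F(v)=v-Tv.
\]
A policy $\pi$ is greedy at $v$ if $\pi(i)$ maximizes $A_i^a(v)$ for every $i$. We write $T_\pi v=r_\pi+\gamma P_\pi v$, $J_\pi=I-\gamma P_\pi$ and $v^\pi=J_\pi^{-1}r_\pi$. We use the following standard facts \citep[Chapter~6]{Puterman1994}. The operators $T$ and $T_\pi$ are monotone $\gamma$-contractions in the infinity norm, with fixed points $v^*$ and $v^\pi\le v^*$. Moreover, $\norm{J_\pi^{-1}}_\infty\le h$, and $v\le Tv$ implies $v\le v^*$. Each component of $F$ is a minimum of affine functions and is therefore concave.

\subsection{Optimistic Sequences}
Set $T_\pi^0v=v$ and $T_\pi^\infty v=v^\pi$. We call $(v_k)$ an \emph{optimistic sequence} if $v_0$ is a multiple of $\one$ and
\begin{equation}
 v_{k+1}=\sum_{m\in\{0,1,\ldots,\infty\}}\omega_{k,m}\,T_{\pi_k}^mv_k+c_k\one .
 \label{eq:optimistic}
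\end{equation}
Here $\pi_k$ selects the greedy action of smallest index at $v_k$ in every state, $\omega_{k,\cdot}$ is any probability distribution, and $c_k$ is any real number.

This is the scheme of \citet{ThieryScherrer2010}, enlarged by damping, exact evaluation, constant shifts and weights that vary freely with $k$. Unit mass at $m=1$, at a finite $m$, or at $m=\infty$ gives VI, MPI or PI. Geometric weights give $\lambda$-policy iteration. The weights $\omega_{k,0}=1-\alpha_k$ and $\omega_{k,\infty}=\alpha_k$ give the damped Newton step
\[
 v_{k+1}=v_k-\alpha_kJ_{\pi_k}^{-1}F(v_k),\qquad \alpha_k\in[0,1].
\]
In general, \eqref{eq:optimistic} applies to $-F(v_k)$ an inverse model $\sum_{j\ge0}\beta_j(\gamma P_{\pi_k})^j$ with arbitrary coefficients $1\ge\beta_0\ge\beta_1\ge\cdots\ge0$. We call an optimistic sequence \emph{normalized} if $v_0=0$ and all $c_k=0$.

\begin{lemma}\label{lem:normalize}
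Every optimistic sequence differs by multiples of $\one$ from the normalized sequence with the same weights, and the two have the same policies. If $T0\ge0$, then every normalized sequence satisfies $v_k\le Tv_k$ for all $k$.
\end{lemma}
\begin{proof}
Adding $c\one$ to $v$ changes all advantages by the same amount and adds a multiple of $\one$ to $T_\pi^mv$. The first claim follows by induction. For the second, suppose that $v_k\le Tv_k=T_{\pi_k}v_k$. Then $T_{\pi_k}^mv_k$ is nondecreasing in $m$. Since $T_{\pi_k}$ is affine,
\[
 Tv_{k+1}\ge T_{\pi_k}v_{k+1}=\sum_m\omega_{k,m}T_{\pi_k}^{m+1}v_k\ge v_{k+1}. \qedhere
\]
\end{proof}

\subsection{Residual-Safeguarded Sequences}
Let $C\ge1$. We call $(v_k)$ a \emph{$C$-safeguarded sequence} if, for every $k$,
\begin{equation}
 \norm{F(v_k)}_\infty\le C\norm{F(v_0)}_\infty,\qquad
 v_{k+1}=v_k+p_k+t_kb_k,\qquad
 \norm{J_kp_k}_\infty\le C\norm{F(v_0)}_\infty .
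 \label{eq:safeguarded}
\end{equation}
Here $J_k=J_{\pi_k}$ for some policy $\pi_k$ that is greedy at $v_k$, with arbitrary tie-breaking, while $t_k\in\R$ and $b_k\in\{-1,0,1\}^n$ are arbitrary. The first condition relaxes monotonicity of the residual. The last one relaxes the forcing test of inexact Newton methods \citep{DemboEisenstatSteihaug1982}, and the term $t_kb_k$ accommodates the sign correction of LSQN.

\section{Exponential Lower Bound for Optimistic Sequences}\label{sec:optimistic}
In this section, we first construct an MDP that is organized in levels. We then show that relay actions prevent a level from starting to move until the levels below it have settled. Finally, we show that this forces the output of each level to change sign twice for every sign change of its input, which yields Theorem~\ref{thm:main}.

\subsection{Construction of the MDP}\label{sec:construction}
Fix an integer $D\ge3$. The MDP $\mathcal M_D$ has an absorbing sink with zero reward. For each level $j=1,\ldots,D$, it also has two \emph{gates} $(j,+)$, $(j,-)$ and a \emph{limiter} $(j,0)$. Thus $n=3D+1$. The letters $g,l,i$ denote non-sink states, and $\lev(g)$ is the level of $g$. Unless stated otherwise, value vectors in this section vanish at the sink. Define
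\begin{equation}
 \kappa=\tfrac1{32},\qquad W_{gl}=\kappa\,2^{-|\lev(g)-\lev(l)|},\qquad z=z(v)=v-Wv .
 \label{eq:W}
\end{equation}
Summing a geometric series and using the triangle inequality for levels give, respectively,
\begin{equation}
 \sum_lW_{gl}\le\tfrac9{32},\qquad W_{gl}W_{li}\le\kappa W_{gi}.
 \label{eq:Wfacts}
\end{equation}
The scales of level $j$ are
\begin{equation}
 \lambda_j=2^{18(j-D)},\qquad \mu_j=2^{-10}\lambda_j,\qquad
 \varepsilon_j=2^{-28j},\qquad \sigma_j=\varepsilon_j\lambda_j .
 \label{eq:scales}
\end{equation}
Note that $\mu_{j+1}=2^8\lambda_j$ and $\sigma_{j+1}=2^{-10}\sigma_j$. A higher level therefore has a larger value $\lambda_j$ at stake, but displays a smaller advantage $\sigma_j$.

The \emph{output} $o_j$ and the \emph{input} $s_j$ of level $j$ are the affine functions of $v$ given by
\begin{equation}
 X_j=\frac{4\,(z_{(j,+)}+z_{(j,-)})}{\lambda_j},\qquad
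 o_j=X_j-1-\frac{z_{(j,0)}}{\mu_j},\qquad
 s_j=\begin{cases}o_{j+1},&j\le D-2,\\ 1,&j\ge D-1.\end{cases}
 \label{eq:signals}
\end{equation}
Each state $g$ has a \emph{target} $\delta_g$ and a \emph{rate} $\varepsilon_g$:
\begin{equation}
 \delta_{(j,\pm)}=\pm\lambda_js_j,\quad \varepsilon_{(j,\pm)}=\varepsilon_j,\qquad
 \delta_{(j,0)}=\mu_j(X_j-2),\quad \varepsilon_{(j,0)}=1 .
 \label{eq:targets}
\end{equation}
There are two \emph{basic} actions, $0$ (\emph{open}) and $1$ (\emph{close}). They are followed, in lexicographic order, by a \emph{relay} action $(l,a)$ for every non-sink state $l$ and every $a\in\{0,1\}$. This gives $6D+2=2n$ actions, which we specify through their advantages:
\begin{equation}
 A_g^0=-z_g,\qquad
 A_g^1=\varepsilon_g(\delta_g-z_g),\qquad
 A_g^{(l,a)}=\tfrac12\bigl(A_g^0+W_{gl}A_l^a\bigr).
 \label{eq:advantages}
\end{equation}

\begin{lemma}\label{lem:valid}
The functions in \eqref{eq:advantages} are the advantages of an MDP with horizon $h=2^{28D+1}$. Its rewards lie in $[-1,1]$, and each reward and transition probability is a rational number with $O(D)$ bits.
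\end{lemma}
The verification is given in Appendix~\ref{app:valid}.

\begin{remark}
The basic actions drive $z_g$ toward $(\delta_g)_+$. If all three states of level $j$ have arrived there, then $o_j=\min\{4|s_j|-1,1\}$, which equals $1$ for both $s_j=1$ and $s_j=-1$. When the input changes sign, one gate hands over to the other. At the handover both gates have $z\approx0$, so that $o_j\approx-1$. The purpose of the relays is to make every method wait at the handover until the lower levels have responded to this output.
\end{remark}

\subsection{Relay Actions}
We call $v$ a \emph{subsolution} if it vanishes at the sink and $v\le Tv$. The latter condition says that every greedy action has a nonnegative advantage. Since $A_g^0(0)=0$, Lemma~\ref{lem:normalize} shows that all iterates of a normalized sequence are subsolutions. Write $R_g=\max\{A_g^0,A_g^1\}$.

\begin{lemma}\label{lem:relay}
Let $v$ be a subsolution and let $\pi$ be its greedy policy of smallest index. If $\pi(g)=(l,a)$, then $\pi(l)=a$.
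\end{lemma}
\begin{proof}
The relay has a nonnegative advantage, and it is strictly better than action $0$, whose index is smaller. By \eqref{eq:advantages}, these facts read $W_{gl}A_l^a\ge-A_g^0$ and $W_{gl}A_l^a>A_g^0$. Adding them gives $A_l^a>0$. Moreover, $(l,a)$ is the first maximizer of $W_{gi}A_i^b$ over all pairs $(i,b)$. Hence $A_l^a=R_l$, and $a$ is the first basic action attaining $R_l$.

It remains to exclude the relays at $l$. For every $(i,b)$, \eqref{eq:Wfacts} gives
\[
 W_{li}(A_i^b)_+\le\kappa\,\frac{W_{gi}(A_i^b)_+}{W_{gl}}\le\kappa R_l .
\]
Therefore $A_l^{(i,b)}\le\frac12(1+\kappa)R_l<R_l$.
\end{proof}

The next lemma is the only place, apart from Lemma~\ref{lem:normalize}, where the update \eqref{eq:optimistic} is used.

\begin{lemma}\label{lem:nogain}
Let $(v_k)$ be a normalized optimistic sequence on $\mathcal M_D$. If $\pi_k(g)\ne1$, then
\begin{equation}
 z_g(v_{k+1})\le z_g(v_k)_+\qquad\text{and}\qquad z_g(v^{\pi_k})\le z_g(v_k)_+ .
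 \label{eq:nogain}
\end{equation}
\end{lemma}
\begin{proof}
Let $w^m=T_{\pi_k}^mv_k$. Fix a finite $m$ and put $\Delta=w^{m+1}-w^m$. Then $\Delta\ge0$ because $v_k$ is a subsolution, and $\Delta_i=A_i^{\pi_k(i)}(w^m)$ for every $i$. By \eqref{eq:W},
\[
 z_g(w^{m+1})=z_g(w^m)+\Delta_g-(W\Delta)_g .
\]
If $\pi_k(g)=0$, then $\Delta_g=-z_g(w^m)$, so $z_g(w^{m+1})\le0$. If $\pi_k(g)=(l,a)$, then Lemma~\ref{lem:relay} gives $A_l^a(w^m)=\Delta_l$, and hence
\[
 z_g(w^{m+1})=\tfrac12z_g(w^m)+\tfrac12W_{gl}\Delta_l-(W\Delta)_g\le\tfrac12z_g(w^m).
\]
In both cases, induction yields $z_g(w^m)\le z_g(v_k)_+$ for all finite $m$, and by continuity for $m=\infty$. Since $z_g$ is linear, the bound passes to the average $v_{k+1}$.
\end{proof}

\subsection{Quiet Iterates}
We measure the advantage that is visible from level $j$ by
\begin{equation}
 N_j=\max_l\,2^{-|j-\lev(l)|}(R_l)_+,\qquad\text{so that}\qquad \tfrac12N_j\le N_{j+1}\le2N_j .
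 \label{eq:noise}
\end{equation}
A subsolution is called \emph{$j$-quiet} if $N_j\le128\sigma_j$.

\begin{lemma}\label{lem:static}
At every subsolution, each state $g$ of level $j$ satisfies
\begin{equation}
 \max\{-N_j,\ \delta_g-N_j/\varepsilon_g\}\le z_g\le\max\{\delta_g,\ \kappa N_j\}.
 \label{eq:sandwich}
\end{equation}
Moreover,
\begin{equation}
 \bigl|o_j-\min\{X_j-1,1\}\bigr|\le N_j/\mu_j,\qquad |o_j|\le1+2N_j/\mu_j .
 \label{eq:output}
\end{equation}
\end{lemma}
\begin{proof}
The lower bound in \eqref{eq:sandwich} restates $R_g\le N_j$. For the upper bound, some action at $g$ has a nonnegative advantage. This gives $z_g\le0$ for action $0$, $z_g\le\delta_g$ for action $1$, and $z_g\le W_{gl}A_l^a\le\kappa N_j$ for a relay $(l,a)$.

The limiter has rate one, so \eqref{eq:sandwich} implies $|z_{(j,0)}-\mu_j(X_j-2)_+|\le N_j$. Since $X-1-(X-2)_+=\min\{X-1,1\}$, this is the first bound in \eqref{eq:output}. The second follows from the first and from $X_j\ge-8N_j/\lambda_j\ge-N_j/\mu_j$.
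\end{proof}

The following two lemmas identify iterates at which the output of a level is low and high, respectively.

\begin{lemma}\label{lem:low}
Let $v$ be a subsolution and let $g$ be a gate of level $j$. If $z_g\le\sigma_j$ and action $1$ is greedy at $g$, then $v$ is $j$-quiet and $o_j\le-3/4$.
\end{lemma}
\begin{proof}
\emph{Bounds on the target.} Since action $1$ is greedy, $A_g^1\ge\max\{0,A_g^0\}$. In particular, $\delta_g-z_g\ge0$, and so $\delta_g-z_g\ge A_g^1\ge-z_g$. Thus $\delta_g\ge0$. For $j\le D-2$, \eqref{eq:output} and \eqref{eq:noise} give
\[
 \delta_g\le\lambda_j\bigl(1+2N_{j+1}/\mu_{j+1}\bigr)\le\lambda_j+N_j .
\]
The bound $\delta_g\le\lambda_j+N_j$ also holds for $j\ge D-1$, where $s_j=1$.

\emph{Quietness.} We may assume $N_j>0$. The best relay at $g$ then has advantage $\frac12(\kappa N_j-z_g)$, which is at most $A_g^1=\varepsilon_j(\delta_g-z_g)$. Consequently,
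\[
 \kappa N_j\le2\varepsilon_j\delta_g+(1-2\varepsilon_j)z_g\le3\sigma_j+2\varepsilon_jN_j .
\]
Since $\kappa-2\varepsilon_j\ge3/128$, we obtain $N_j\le128\sigma_j$.

\emph{Output.} The other gate $g'$ of level $j$ has $\delta_{g'}=-\delta_g\le0$. By \eqref{eq:sandwich}, $z_{g'}\le\kappa N_j\le4\sigma_j$. Hence $X_j\le20\varepsilon_j$, while $N_j/\mu_j\le2^{17}\varepsilon_j$. Now \eqref{eq:output} and $\varepsilon_j\le2^{-28}$ give $o_j\le-1+(20+2^{17})\varepsilon_j\le-3/4$.
\end{proof}

\begin{lemma}\label{lem:high}
Let $j\le D-1$, and let $v$ be a $(j+1)$-quiet subsolution with $|s_j|\ge3/4$. Let $g$ be the gate of level $j$ whose sign is that of $s_j$, and let $g'$ be the other gate. Then $v$ is $j$-quiet, and
\[
 z_g\ge\lambda_j/2>\sigma_j,\qquad z_{g'}\le\sigma_j,\qquad o_j\ge3/4 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:noise}, $N_j\le256\sigma_{j+1}=\sigma_j/4$, so $v$ is $j$-quiet. We have $\delta_g\ge3\lambda_j/4$ and $\delta_{g'}<0$. Thus \eqref{eq:sandwich} yields
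\[
 z_g\ge\tfrac34\lambda_j-\frac{\sigma_j}{4\varepsilon_j}=\tfrac12\lambda_j,\qquad |z_{g'}|\le N_j\le\tfrac14\sigma_j .
\]
It follows that $X_j\ge2-\varepsilon_j$. Since $N_j/\mu_j\le2^8\varepsilon_j$, \eqref{eq:output} gives $o_j\ge1-(1+2^8)\varepsilon_j\ge3/4$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $D\ge3$, the MDP $\mathcal M_D$ has $n=3D+1$ states, $2n$ actions, horizon $h=2^{28D+1}$, and $0\le v^*\le\frac32\one$. Every optimistic sequence \eqref{eq:optimistic} on $\mathcal M_D$ satisfies
\begin{equation}
 \norm{v^{\pi_k}-v^*}_\infty\ge1\quad\text{and}\quad\norm{v_k-v^*}_\infty\ge\tfrac12
 \qquad\text{for all }k<2^{D-2}.
 \label{eq:main}
\end{equation}
Here $2^{D-2}=2^{(n-7)/3}\ge h^{1/28}/5$.
\end{theorem}
\begin{proof}
The proof has three parts. We locate $v^*$, show that the error stays large until the gate $g^*=(D,+)$ closes, and count the iterations that precede this event.

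\emph{The optimal value.} The vector $v^*$ is a subsolution at which all $N_j$ vanish. By Lemma~\ref{lem:static}, it satisfies $z_g=(\delta_g)_+$ and $|s_j|\le1$. Hence $0\le X_j\le4$, $0\le z(v^*)\le\one$, and $z_{g^*}(v^*)=\lambda_D=1$. From $v^*=\sum_{m\ge0}W^mz(v^*)$ and \eqref{eq:Wfacts}, we obtain $0\le v^*\le\frac{32}{23}\one\le\frac32\one$.

\emph{The error before $g^*$ closes.} Pass to the normalized sequence of Lemma~\ref{lem:normalize}. Let $K$ be the first iteration with $\pi_K(g^*)=1$, and put $K=\infty$ if there is none. Since $z(v_0)=0$, Lemma~\ref{lem:nogain} gives $z_{g^*}(v_k)\le0$ for $k\le K$ and $z_{g^*}(v^{\pi_k})\le0$ for $k<K$. Let $k<K$ and $w\in\{v_k,v^{\pi_k}\}$. Then $w\le v^*$, and so
\[
 (v^*-w)_{g^*}=z_{g^*}(v^*)-z_{g^*}(w)+\bigl(W(v^*-w)\bigr)_{g^*}\ge1 .
\]
Since $v^*-w$ vanishes at the sink, no shift of $w$ by a multiple of $\one$ has an error below $1/2$. Thus both inequalities in \eqref{eq:main} hold for the original sequence whenever $k<K$. It remains to prove that $K\ge2^{D-2}$ when $K$ is finite.

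\emph{Counting sign changes.} We prove the following claim by downward induction on $j=D-1,\ldots,1$. There are iterations $t_0<t_1<\cdots<t_r\le K$, with $r=2^{D-1-j}$, at which the iterate is $j$-quiet, $|o_j|\ge3/4$, and the signs of $o_j$ alternate.

Lemma~\ref{lem:low}, applied to $g^*$, shows that $v_K$ is $D$-quiet. Since $s_{D-1}=1$, Lemma~\ref{lem:high} shows that $v_K$ is $(D-1)$-quiet, that $o_{D-1}(v_K)\ge3/4$, and that $z_g(v_K)>0$ for $g=(D-1,+)$. As $z_g(v_0)=0$, Lemma~\ref{lem:nogain} implies that there is a first $t<K$ with $\pi_t(g)=1$, and that $z_g(v_t)\le0$. By Lemma~\ref{lem:low}, $v_t$ is $(D-1)$-quiet and $o_{D-1}(v_t)\le-3/4$. The pair $t<K$ proves the claim for $j=D-1$.

Now let $j\le D-2$, and let $t_0<\cdots<t_r$ be given by the claim for $j+1$. Since $s_j=o_{j+1}$, Lemma~\ref{lem:high} applies at each of these iterations. They are therefore $j$-quiet and have $o_j\ge3/4$. Take two consecutive ones, $t'<t''$, and let $g$ be the gate of level $j$ whose sign is that of $s_j(v_{t''})$. The signs of $s_j$ at $t'$ and $t''$ are opposite, so Lemma~\ref{lem:high} gives
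\[
 z_g(v_{t'})\le\sigma_j<z_g(v_{t''}).
\]
By Lemma~\ref{lem:nogain}, there is a first $t\in[t',t'')$ with $\pi_t(g)=1$, and $z_g(v_t)\le\sigma_j$. By Lemma~\ref{lem:low}, $v_t$ is $j$-quiet and $o_j(v_t)\le-3/4$. In particular, $t\ne t'$. Inserting one such iteration into each of the $r$ gaps proves the claim for $j$.

The case $j=1$ gives $K\ge2^{D-2}$.
\end{proof}

\begin{remark}
From $v_0=0$, VI has error at most $\frac32\gamma^k$ on $\mathcal M_D$, which is below $1/2$ after $2h$ iterations. The best iteration count in the class thus lies between $h^{1/28}/5$ and $2h$. The theorem also applies to PI with $L$-step lookahead \citep{Efroni2018}, with the same initialization and tie-breaking. One iteration of that method consists of $L-1$ steps of VI and one step of PI, so it needs $\Omega(2^{n/3}/L)$ iterations.
\end{remark}

\section{Square-Root Lower Bound for Residual-Safeguarded Sequences}\label{sec:residual}
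A learned inverse model need not have the form \eqref{eq:optimistic}, so Theorem~\ref{thm:main} does not cover LSQN. In this section, we show that the residual safeguard alone forces such methods to be slow. We first prove that the residual stays small along each whole step, and then that the set of vectors with a small residual contains no long segment in the direction of progress.

\subsection{Construction and Lower Bound}
Let $C\ge1$ and $h\ge2048C$, and let $d\ge1$ be the largest integer with $4^d\le h/(512C)$. The MDP $\mathcal N_{h,C}$ has horizon $h$ and states $x_j,y_j,w_j$ for $j=0,\ldots,d$. Thus $n=3(d+1)\le\frac32\log_2h$. Its transitions are as follows.
\begin{itemize}
\item The states $x_0$ and $y_0$ are absorbing, with rewards $1/h$ and $0$.
\item The state $x_{j+1}$ has reward $0$ and moves to $x_j$ or $y_j$ with probability $1/2$ each.
\item The state $y_{j+1}$ chooses between moving to $y_j$ with reward $0$ and moving to $x_j$ with reward $-4^{-j}/2$.
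\item The state $w_j$ has reward $0$ and moves to $x_j$ or $y_j$ with probabilities $1/3$ and $2/3$.
\end{itemize}
All states other than $y_1,\ldots,y_d$ are \emph{uncontrolled}, meaning that their two actions coincide. We have $0\le v^*\le\one$, $v^*_{x_0}=1$ and $v^*_{y_0}=0$. The only nonzero entry of $F(0)$ is $F_{x_0}(0)=-1/h$.

\begin{lemma}\label{lem:segment}
Let $(v_k)$ be a $C$-safeguarded sequence on $\mathcal N_{h,C}$ with $v_0=0$. Then $\norm{F(v)}_\infty\le26C/h$ for every $v$ on each segment $[v_k,v_{k+1}]$.
\end{lemma}
\begin{proof}
Put $\rho=C/h$ and $s=v_{k+1}-v_k$, and omit the index $k$ from $p_k$, $t_k$, $b_k$ and $J_k$. At an uncontrolled state $i$, the function $F_i$ is affine, so $|(Js)_i|=|F_i(v_{k+1})-F_i(v_k)|\le2\rho$. By \eqref{eq:safeguarded},
\begin{equation}
 |t\,(Jb)_i|\le3\rho\qquad\text{at every uncontrolled state }i.
 \label{eq:uncontrolled}
\end{equation}
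If $b$ is a constant vector, then so is $Jb$, and $\norm{tJb}_\infty\le3\rho$.

Suppose that $b$ is not constant. We claim that $b_i\ne P_ib$ at some uncontrolled state $i$. Otherwise, the equation at $w_j$ gives $b_{x_j}-b_{y_j}=3(b_{w_j}-b_{y_j})$. The left side is at most $2$ in absolute value, so $b_{x_j}=b_{y_j}=b_{w_j}$. The equation at $x_{j+1}$ then gives $b_{x_{j+1}}=b_{x_j}$, and $b$ is constant, a contradiction. At such a state $i$, the number $b_i-P_ib$ is a nonzero multiple of $1/2$ or $1/3$. Hence $|(Jb)_i|\ge1/3-1/h\ge1/4$. By \eqref{eq:uncontrolled}, $|t|\le12\rho$, and so $\norm{tJb}_\infty\le24\rho$.

In both cases, $\norm{Js}_\infty\le25\rho$. Let $\tau\in[0,1]$. Concavity gives $F(v_k+\tau s)\ge-\rho\one$. Since $\pi_k$ is greedy at $v_k$, we also have $F(v_k+\tau s)\le F(v_k)+\tau Js\le26\rho\one$.
\end{proof}

Define the linear functions $\xi_j(v)=4^j(v_{x_j}-v_{y_j})$ and the tent map $\Lambda(\xi)=2\xi-4(\xi-\frac12)_+$. The map $\Lambda$ is $2$-Lipschitz on $\R$ and sends $[0,1]$ into itself. For $m=0,\ldots,2^d$, its $d$-th iterate $\Lambda^d$ takes at $m2^{-d}$ the value $0$ if $m$ is even and $1$ if $m$ is odd.

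\begin{lemma}\label{lem:tent}
If $\norm{F(v)}_\infty\le26C/h$ and $\xi_0(v)\in[0,1]$, then $|\xi_d(v)-\Lambda^d(\xi_0(v))|<1/4$.
\end{lemma}
\begin{proof}
The transitions give $4^{j+1}\bigl((Tv)_{x_{j+1}}-(Tv)_{y_{j+1}}\bigr)=\Lambda(\gamma\xi_j)$. Hence $|\xi_{j+1}-\Lambda(\gamma\xi_j)|\le52\cdot4^{j+1}C/h$. Let $E_j=|\xi_j-\Lambda^j(\xi_0)|$. Since $\Lambda^j(\xi_0)\in[0,1]$, we have $|\gamma\xi_j-\Lambda^j(\xi_0)|\le E_j+1/h$, and therefore
\[
 E_{j+1}\le2E_j+2/h+52\cdot4^{j+1}C/h\le2E_j+53\cdot4^{j+1}C/h .
\]
Starting from $E_0=0$, induction gives $E_j\le106\cdot4^jC/h$. Thus $E_d\le106/512<1/4$.
\end{proof}

\begin{theorem}\label{thm:residual}
Let $C\ge1$ and $h\ge2048C$. Every $C$-safeguarded sequence on $\mathcal N_{h,C}$ with $v_0=0$ satisfies
\begin{equation}
 \norm{v_k-v^*}_\infty>\tfrac14=\tfrac14\norm{v_0-v^*}_\infty
 \qquad\text{for all }k\le\tfrac1{300}\sqrt{h/C}.
 \label{eq:residual}
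\end{equation}
In contrast, PI started from $v_0=0$ reaches $v^*$ within $d+1\le\frac12\log_2h$ iterations.
\end{theorem}
\begin{proof}
Both $\xi_0$ and $\xi_d$ are affine along a segment $[v_k,v_{k+1}]$. Suppose that $\xi_0$ passes, on this segment, through three consecutive multiples of $2^{-d}$ in $[0,1]$. By Lemmas~\ref{lem:segment} and~\ref{lem:tent}, the corresponding values of $\xi_d$ are within $1/4$ of $0,1,0$ or of $1,0,1$. This is impossible for an affine function. Hence the values of $\xi_0$ on one segment cover a part of $[0,1]$ of length less than $3\cdot2^{-d}$.

If $\norm{v_k-v^*}_\infty\le1/4$, then $\xi_0(v_k)\ge1/2$. Since $\xi_0(v_0)=0$, the first $k$ segments cover $[0,\frac12]$. By the maximality of $d$,
\[
 k>\frac{2^d}6>\frac16\sqrt{\frac h{2048C}}>\frac1{300}\sqrt{\frac hC}.
\]
This proves \eqref{eq:residual}.

For PI, the first evaluation is exact at $x_0,y_0,w_0$. If an iterate equals $v^*$ at all states with index at most $j$, then its greedy policy is optimal at $y_1,\ldots,y_{j+1}$. The next iterate then equals $v^*$ at all states with index at most $j+1$. Hence $v_{d+1}=v^*$.
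\end{proof}

\begin{corollary}\label{cor:lsqn}
Let $h\ge4096$, and let $\norm\cdot$ be any $\ell_p$ norm, $1\le p\le\infty$. Suppose that a method on $\mathcal N_{h,2}$ starts from $v_0=0$ and takes steps $v_{k+1}=v_k+\alpha_k\bigl(d_k-\theta_k\sgn(F(v_k))\bigr)$, with $\alpha_k\in[0,1]$ and $\theta_k\in\R$, such that
\[
 \norm{F(v_k)+J_kd_k}\le\norm{F(v_k)},\qquad \norm{F(v_{k+1})}\le\norm{F(v_k)} .
\]
Then $\norm{v_k-v^*}_\infty>1/4$ for all $k\le\sqrt h/425$. In particular, this holds for LSQN started from zero, with any admissible parameters and any initial inverse model.
\end{corollary}
\begin{proof}
Since $F(0)$ has one nonzero entry, $\norm{F(v_k)}_\infty\le\norm{F(v_k)}\le\norm{F(0)}=1/h$. Moreover, $\norm{J_k\alpha_kd_k}_\infty\le2\norm{F(v_k)}\le2/h$. The sequence is therefore $2$-safeguarded, and $300\sqrt2<425$. LSQN takes steps of this form, and its forcing test and Armijo condition give the two inequalities for $p=2$ \citep[Section~2.3]{ZhouMoYu2026}.
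\end{proof}

\subsection{Sharpness of the Exponent}
The following proposition shows that conditions \eqref{eq:safeguarded} alone cannot imply a larger power of $h$. It asserts the existence of a sequence and does not provide an efficient algorithm.

\begin{proposition}\label{prop:sharp}
For every MDP with $n$ states and horizon $h$, and for every $v_0$, there is a $3$-safeguarded sequence with all $t_k=0$ that reaches $v^*$ in at most $7\sqrt{nh}$ steps.
\end{proposition}
\begin{proof}
We may assume $\rho=\norm{F(v_0)}_\infty>0$. For $\tau\in[0,1]$, let $u(\tau)$ be the optimal value vector for the rewards $r_i^a+(1-\tau)F_i(v_0)$. Then $F(u(\tau))=(1-\tau)F(v_0)$, $u(0)=v_0$ and $u(1)=v^*$. Let $J_\tau$ be the Jacobian of a greedy policy at $u(\tau)$, and put $f_\tau=-J_\tau^{-1}F(v_0)$, so that $\norm{f_\tau}_\infty\le h\rho$. The value of this policy at any parameter $\tau'$ is $u(\tau)+(\tau'-\tau)f_\tau\le u(\tau')$. Using this in both directions gives, for $\tau<\tau'$,
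\[
 0\le e:=u(\tau')-u(\tau)-(\tau'-\tau)f_\tau\le(\tau'-\tau)(f_{\tau'}-f_\tau).
\]
In particular, $\phi(\tau)=\one^\top f_\tau$ is nondecreasing, and its total increase is at most $2nh\rho$.

Call $[\tau,\tau']$ good if $(\tau'-\tau)(\phi(\tau')-\phi(\tau))\le\rho$. On a good interval we have $\norm e_\infty\le\rho$, so
\[
 \norm{J_\tau(u(\tau')-u(\tau))}_\infty\le(\tau'-\tau)\rho+2\norm e_\infty\le3\rho .
\]
Starting from $[0,1]$, bisect every interval that is not good. At most $\min\{2^j,\,2nh\,2^{-j}\}$ intervals of length $2^{-j}$ are bisected. Summing over $j$ gives at most $4\sqrt{2nh}$ bisections, and hence a partition into at most $7\sqrt{nh}$ good intervals. The values of $u$ at their endpoints form the required sequence.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
This paper has shown that no choice of evaluation depths and step sizes in $[0,1]$ makes greedy Newton-type iteration polynomial in $n$ and $\log h$, when it starts from a constant vector and breaks ties by index. It has also shown that a monotone residual can make an inexact Newton method, and LSQN in particular, exponentially slower than undamped PI.

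Several cases remain open. The exponent $1/28$ in Theorem~\ref{thm:main} has not been optimized, and the best exponent is unknown. That theorem uses the tie-breaking rule in Lemma~\ref{lem:relay}, and it does not cover step sizes above one. Finally, neither theorem covers Anderson, Broyden or Krylov steps in methods that allow the residual to grow freely.

\appendix
\section{Transition Probabilities of the First Construction}\label{app:valid}
This appendix proves Lemma~\ref{lem:valid}. Put $\gamma=1-\varepsilon_D/2$, so that $h=2^{28D+1}$. For each state $g$ and action $a$, we show that the affine function $q_g^a(v)=v_g+A_g^a(v)$ has the form $r+\sum_iG_iv_i$, where $G_i\ge0$ and $\sum_iG_i\le\gamma$. The action is then realized by the reward $r$, the transition probabilities $G_i/\gamma$, and a transition to the sink with the remaining probability.

\paragraph{Open actions.} Here $q_g^0(v)=(Wv)_g$. The coefficients are nonnegative, and their sum is at most $9/32$.

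\paragraph{Close actions.} By \eqref{eq:scales}--\eqref{eq:targets}, the target has the form $\delta_g(v)=\delta_g(0)+\sum_lB_{gl}z_l$, where only states with $|\lev(l)-\lev(g)|\le1$ occur. For a limiter, $\sum_l|B_{gl}|=2\cdot2^{-8}$. For a gate, $\sum_l|B_{gl}|\le2\cdot2^{-16}+2^{-8}$. In both cases the sum is at most $2^{-7}$.

For the states $l$ that occur, we have $64W_{gl}\ge1$ and $W_{li}\le2W_{gi}$ for every $i$. The coefficient of $v_i$ in $z_l=v_l-(Wv)_l$ is therefore at most $64W_{gi}$ in absolute value, and its coefficient in $\delta_g$ is at most $W_{gi}/2$ in absolute value. Thus $(Wv)_g+\delta_g(v)$ has nonnegative coefficients with sum at most $\frac32\cdot\frac9{32}<\frac12$. It follows that
\[
 q_g^1(v)=(1-\varepsilon_g)v_g+\varepsilon_g\bigl((Wv)_g+\delta_g(v)\bigr)
\]
has nonnegative coefficients with sum at most $1-\varepsilon_g/2\le\gamma$.

\paragraph{Relay actions.} By \eqref{eq:advantages},
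\[
 q_g^{(l,a)}(v)=\tfrac12v_g+\tfrac12\sum_{i\ne l}W_{gi}v_i+\tfrac12W_{gl}\,q_l^a(v).
\]
By the two previous cases, the coefficients are nonnegative, and their sum is at most $\frac12+\frac9{64}\le\gamma$.

\paragraph{Rewards and encoding length.} The rewards are $0$, $\varepsilon_g\delta_g(0)$ or $\frac12W_{gl}\varepsilon_l\delta_l(0)$. They lie in $[-1,1]$, because $\delta_g(0)$ equals $\pm\lambda_j$ for a gate and $-2\mu_j$ for a limiter. All rewards, all coefficients $G_i$ and $\gamma$ are dyadic rationals with denominators $2^{O(D)}$. Hence each reward and transition probability has $O(D)$ bits. \qed

\end{document}
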